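\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{THM}{Theorem}[section]
\newtheorem{LMA}[THM]{Lemma}
\newtheorem{COR}[THM]{Corollary}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\val}{\operatorname{val}}

\begin{document}

\title{Beating the golden ratio in bounded delay buffer management with one step of lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In bounded delay buffer management, packets with values and deadlines arrive online, one packet can be sent per step, and the total value sent in time is to be maximized.
The optimal deterministic competitive ratio is the golden ratio $\phi\approx1.618$ (Hajek, CISS 2001; Vesel\'y et al., SODA 2019).
B\"ohm et al.\ (ISAAC 2016) let the algorithm see the arrivals of the next step.
Kobayashi (2018) proved that the optimal ratio then falls to $(1+\sqrt{17})/4\approx 1.281$ if every packet is available for at most two steps.
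To our knowledge, no ratio below $\phi$ was known in this model for arbitrary deadlines.
We give a deterministic algorithm with one step of lookahead whose competitive ratio is at most $21/13\approx1.615$ for arbitrary deadlines and values.
The same bound holds without lookahead when both the algorithm and the offline optimum can send $m$ packets per step, for every even $m$.
\end{abstract}

\section{Introduction}

A switch that offers Quality of Service has to decide which packets to forward when it cannot forward them all.
Many online problems have been built on this decision; see the surveys \cite{Gol10,Ves21}.
One of the most basic is the {\em bounded delay buffer management} problem, also called packet scheduling with deadlines \cite{KLM04,Haj01}.
Each packet $p$ has a release time $r(p)$, a deadline $d(p)$ and a value $v(p)$.
One packet can be transmitted at each integer time, and transmitting $p$ during $[r(p),d(p)]$ earns $v(p)$.
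An online algorithm is $c$-competitive if an optimal offline algorithm never earns more than $c$ times as much.
An instance is {\em $s$-bounded} if every packet is available at no more than $s$ times.
No deterministic algorithm has a ratio below $\phi=(1+\sqrt5)/2$, even on 2-bounded instances \cite{Haj01,AMZ03,CF03}.
Vesel\'y, Chrobak, Je\.z and Sgall \cite{VCJS} attained $\phi$ on all instances.

A switch can often see the packets that are about to enter its buffer.
B\"ohm et al.\ \cite{BCJ16} modeled this by {\em lookahead}: at time $t$ the algorithm knows the packets released at time $t+1$.
The lower bound of $\phi$ is not proved for such algorithms.
On the other hand, one step is a negligible part of the life of a packet with a distant deadline, so it is not clear that lookahead helps in general.

\medskip\noindent
\textbf{Previous Results and Our Results.}~~~
For 2-bounded instances with lookahead, B\"ohm et al.\ \cite{BCJ16} proved a deterministic upper bound of $(\sqrt{13}-1)/2\approx1.303$ and a lower bound of $(1+\sqrt{17})/4\approx1.281$.
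Kobayashi \cite{Kob18} matched the lower bound.
For arbitrary deadlines, the best deterministic bound that we know of is $\phi$, obtained by ignoring the lookahead.

We show that one step of lookahead breaks the golden ratio for arbitrary deadlines and values.
Our algorithm is deterministic and $21/13$-competitive (Theorem~\ref{thm:main}).
The numerical gain is small, and we do not determine the optimal ratio, which lies between $(1+\sqrt{17})/4$ and $21/13$.

The algorithm looks ahead only at even times.
Hence it also applies without lookahead to links of {\em bandwidth} $m$, on which $m$ packets are sent per step, provided that $m$ is even (Corollary~\ref{cor:band}).
The best previous deterministic bound for $m<13$ was $\phi$ \cite{VCJS}.
Thus the golden ratio is not optimal for bandwidth two.

The proof rests on an accounting lemma that reduces the problem to an inequality about a single pair of consecutive steps.
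The same accounting, applied to single steps, gives a short new proof of the upper bound $\phi$ of \cite{VCJS}; see the remark at the end of the paper.

Several ingredients have precedents.
Our {\em bases} measure increments of partial optimal schedules, as the quantities used in \cite{Kob18} do.
They play the role of the suppressed packets of Englert and Westermann \cite{EW12} and of the substitute packets of \cite{VCJS}.
Our {\em bids} are linear combinations of a value and a base, like the selection rules of those two papers.
Our commitments about future times are related to the levels of \cite{EW12} and the slot monotonicity of \cite{VCJS}.
Treating each value threshold separately is familiar from online matching with free disposal \cite{DHK16}.

\medskip\noindent
\textbf{Related Results.}~~~
All of the following results are without lookahead.
Before \cite{VCJS}, the best deterministic ratio was $2\sqrt2-1$ \cite{EW12}.
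The ratio $\phi$ had been reached for 2-, 3- and 4-bounded instances \cite{KLM04,CCF06,BCJ16} and for agreeable deadlines \cite{JLSS12}.
Randomized algorithms achieve $e/(e-1)\approx1.582$ \cite{CCF06,Jez13} and cannot do better than $5/4$ \cite{CF03}.
For bandwidth $m$, Chin et al.\ \cite{CCF06} gave a deterministic algorithm whose ratio tends to $e/(e-1)$ as $m$ grows.
A learning version of the problem is studied in \cite{GAP26}.

\section{Model Description}

An {\em input} $\sigma$ is a finite set of packets.
A packet $p$ has integers $0\le r(p)\le d(p)$ and a real value $v(p)>0$.
Its {\em window} is the set of integers in $[r(p),d(p)]$, and may have any length.
At each time $t=0,1,\ldots$, the packets released at $t$ first enter a buffer of unlimited size.
The algorithm then transmits at most one packet from the buffer.
Finally, the remaining packets with deadline $t$ are discarded.
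An algorithm with one step of lookahead makes its choice at time $t$ knowing the deadlines and values of all packets released up to time $t+1$.

We write $V_{ALG}(\sigma)$ for the total value transmitted by an algorithm $ALG$, and $OPT$ for an optimal offline algorithm.
The competitive ratio of $ALG$ is at most $c$ if $V_{OPT}(\sigma)\le c\,V_{ALG}(\sigma)$ for every $\sigma$.
In the model with bandwidth $m$, every algorithm, including $OPT$, may transmit up to $m$ packets at each time.

\section{Upper Bound below the Golden Ratio}

\subsection{Notation and Definitions for Algorithm}\label{sec:def}

We write $x^+=\max\{x,0\}$ and use the constants
\[
R=\frac{21}{13},\qquad \mu=\frac35,\qquad \delta=R-1-\mu=\frac1{65},\qquad
\eta=(1+\mu)-\frac{2(1+\mu)}{1+R}=\frac{32}{85}.
\]
A {\em level} is a real number $\theta>0$.
For a set $X$ of packets, let $X_\theta=\{p\in X: v(p)\ge\theta\}$.
Every set $G$ of levels below is a finite union of intervals, and $|G|$ is its total length.

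\paragraph{Ranks and bases.}
Let $\rk_\tau(X)$ be the largest number of packets of $X$ that can be transmitted by their deadlines at distinct times $\ge\tau$, ignoring release times.
This is the rank function of a transversal matroid, and K\"onig's theorem gives
\[
\rk_\tau(X)=\min_{E\ge\tau-1}\bigl(E-\tau+1+|\{p\in X:d(p)>E\}|\bigr).
\]
We say that $X$ {\em spans} $p$ at $\tau$ if $\rk_\tau(X\cup\{p\})=\rk_\tau(X)$.
For $E\ge\tau-1$, we say that $X$ {\em fills} $[\tau,E]$ if its packets with deadline at most $E$ have rank $E-\tau+1$.
By the formula, $X$ spans $p\notin X$ at $\tau$ if and only if $X$ fills $[\tau,E]$ for some $E\ge d(p)$.

Order all packets by release time, breaking ties in a fixed way.
The {\em base} of $p$ in $X\ni p$ at $\tau$ is the largest $\theta\le v(p)$ such that the predecessors of $p$ in $X_\theta$ span $p$ at $\tau$.
It is $0$ if there is no such level.
Denote it by $y(p)$ for the moment.
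Adding the packets one at a time gives
\begin{equation}\label{eq:rank}
\begin{split}
\rk_\tau(X_\theta)&=|\{p\in X: y(p)<\theta\le v(p)\}|,\\
\val_\tau(X)&:=\int_0^\infty\rk_\tau(X_\theta)\,d\theta=\sum_{p\in X}(v(p)-y(p)).
\end{split}
\end{equation}
A base does not decrease when $\tau$ increases, and does not increase when other packets are deleted.
A packet with $d(p)<\tau$ has base $v(p)$ and affects no other base.

\paragraph{Blocks.}
For even $t$, we call $\{t,t+1\}$ a {\em block}.
The algorithm chooses both transmissions of the block at time $t$.
Let $B$ be its buffer just before the arrivals at $t$, and let $A$ consist of $B$ and the {\em new} packets, those released at $t$ or $t+1$.
From now on, $y(p)$ is the base of $p$ in $A$ at $t+2$.
A packet of $A$ is {\em late} if it is released at $t+1$, and {\em early} otherwise.
It is {\em due} if its deadline is $t$.

Let $E^*_\theta$ be the maximum of $t+1$ and the deadlines of all packets that lie in a circuit of $A_\theta$ with respect to $\rk_{t+2}$.
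It is nonincreasing in $\theta$.
The set $A_\theta$ fills $[t+2,E^*_\theta]$, because a packet of a circuit with this deadline is spanned by the rest of that circuit.
A packet of $A_\theta$ with a deadline after $E^*_\theta$ belongs to every basis of $A_\theta$.

\paragraph{Bids, hosts and keys.}
Each packet of $A$ has a {\em bid} $b(p)\in[0,v(p)]$ and is either {\em live} or {\em dead}.
A new packet is live and has the bid
\[
b(p)=v(p)-\mu\,(v(p)-y(p)).
\]
Some live packets of $B$ are {\em hosts}.
A host $q$ stores a packet that was transmitted earlier, called its {\em ghost}, and a set $G(q)$ of levels.
For other packets, $G(p)=\varnothing$.
Let $c(p)=(b(p)-y(p))^+/34$ if $p$ is live and not a host, and $c(p)=0$ otherwise.
The {\em key} of $p$ is
\[
k(p)=\begin{cases}\max\{y(p),\,b(p)-c(p)\}&\text{if $p$ is live,}\\ y(p)&\text{if $p$ is dead.}\end{cases}
\]
Unless we say otherwise, $y,b,c,k$ and $G$ refer to the situation before the update described next.

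\paragraph{Moves.}
A {\em move} for the block consists of the following data.
\begin{itemize}
\item An assignment of at most two packets of $A$ to distinct times of the block within their windows. Let $S$ be the set of assigned packets that are not due.
\item A set $U\subseteq S$ of live packets.
\item Numbers $\beta_t,\beta_{t+1},L\ge0$. Let $\beta(p)$ be the minimum of $\beta_\tau$ over the times $\tau$ of the block in the window of $p$.
\item Optionally, a {\em link} $(p,q,z)$, where $p$ and $q$ are packets and $z$ is a level. We then put $y^*=\max\{y(p),y(q)\}$.
\end{itemize}
The move is {\em legal} if it satisfies three conditions.
\begin{itemize}
\item[(L1)] $y(p)\le\beta(p)$ for $p\in A\setminus S$, and $\min\{y(p),L\}\le\beta(p)$ for $p\in S$.
\item[(L2)] Every host $p\notin U$ has $b(p)\le\beta(p)$. Every host $p\notin S$ with $d(p)\ge t+2$ has $y(p)\le L$.
\item[(L3)] In a link, $p\in U$, the packet $q\in A\setminus S$ is live, neither is a host, and $t+2\le d(p)\le d(q)$. Moreover,
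\[
L\le\min\{b(q),\beta(q)\}\qquad\text{and}\qquad y^*<z\le\min\{b(p),\beta(p),k(q),L\}.
\]
\end{itemize}
Let $x_\theta$ be the number of packets of $A\setminus S$ whose base at $t+2$ is at least $\theta$ in $A$ but less than $\theta$ in $A\setminus S$.
To {\em execute} a move, we transmit the assigned packets and update the state in four steps.
Steps 2 and 4 use the bids left by the preceding steps.
\begin{description}
\item[Step 1.] Lower the bid of each live packet $p\notin U$ to $\min\{b(p),\beta(p)\}$.
\item[Step 2.] If $p\notin U$ is live and $d(p)\le E^*_\theta$ for some $\theta\in(b(p),L]$, then $p$ becomes dead. If it was a host, it loses its ghost.
\item[Step 3.] If there is a link $(p,q,z)$, take the unique $h\in[y^*,z]$ such that $G=\{\theta\in(y^*,h]:x_\theta=0\}$ satisfies $h+|G|/(1+R)=z$. Make $q$ a host with ghost $p$ and $G(q)=G$. Lower its bid to $\min\{k(q),L\}-|G|/(1+R)$.
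\item[Step 4.] Remove $S$ and all packets with deadline at most $t+1$. Suppose that this lowers the base of a remaining live packet by $x$. If the packet is not a host, lower its bid by $\mu x$. If it is a host, lower its bid by $(1+\mu)x/(1+R)$ and delete from its set $G$ the levels above the new bid. A bid that would become negative is set to $0$.
\end{description}
By (L3), the packet $q$ has a bid of at least $L$ after Step~1, so it survives Step~2.
The number $h$ exists because $h+|G|/(1+R)$ is continuous and strictly increasing in $h$.

\paragraph{Candidates and prices.}
The {\em candidates} are the packets of $A$ that are not due, one most valuable due packet if there is one, and three dummies.
A dummy is dead, has window $\{t,t+1\}$, and has value, base and key $0$.
Assigning it means staying idle, and it is never counted in $S$.
For a set $X$ of candidates and $i\in\{1,2\}$, let
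\[
\pi_i(X)=\max\{\text{the $(i+1)$st largest key in $X$},\ \text{the $i$th largest base in $X$}\},
\]
where a missing entry counts as $0$.
We write $\pi_1(\mathrm{early})$, $\pi_2(\mathrm{all})$ and so on for the corresponding sets of candidates.
Let $y_1\ge y_2$ be the two largest bases of early candidates, and let $f$ be an early candidate with base $y_1$.

The algorithm sets {\em prices} $O_t$ and $O_{t+1}$.
Let $O(p)$ be the least price of a time of the block in the window of $p$, and let
\[
u(p)=k(p)-O(p),\qquad \Delta=(O_{t+1}-O_t)^+.
\]
A candidate is {\em exceptional} if $y(p)>O(p)$.
It is {\em active} if it is live, is not a host, and satisfies $y(p)\le O(p)<b(p)$.
Let $e(p)=(O(p)-y(p))/33$ if $p$ is active, and $e(p)=0$ otherwise.

Two distinct candidates are {\em compatible} if they can be assigned to the two times so that each receives a time in its window whose price equals its own $O(\cdot)$.
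We always assign compatible candidates in this way.
A {\em companion} of $p$ is a candidate $p'$ that is compatible with $p$ and has $u(p')\ge0$.
The algorithm sometimes assigns $f$ to time $t$ {\em as the reserve}.
An assigned candidate is {\em ordinary} if it is neither exceptional nor assigned as the reserve.

\subsection{Algorithm}

\noindent\rule{\textwidth}{0.5mm}\\
{\sc BidAndLink} ($BL$)\\[-2mm]
\rule{\textwidth}{0.1mm}

\noindent
At each even time $t$, compute the bases, the bids of the new packets and the keys. Then run the following two stages.

\smallskip\noindent
{\bf Stage 1 (prices and first assignment).} Use the first case that applies.
\begin{description}
\item[\boldmath Case 1 ($\pi_1(\text{not due})<\pi_1(\text{due})$):]
Set $O_t=\pi_1(\text{due})$ and $O_{t+1}=\pi_1(\text{not due})$.
Assign the due candidate to $t$, and one with the largest key among the others to $t+1$.
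\item[\boldmath Case 2 ($\pi_1(\mathrm{early})<\pi_1(\mathrm{late})$):]
Set
\[
O_{t+1}=\pi_1(\mathrm{late}),\qquad O_t=\max\Bigl\{\pi_1(\mathrm{early}),\ \frac{O_{t+1}+Ry_1}{1+R}\Bigr\}.
\]
Assign a late candidate with the largest key to $t+1$.
Assign an early candidate with the largest key to $t$ if this key is at least $O_t$.
Otherwise assign $f$ as the reserve.
\item[Case 3 (otherwise):]
Set $O_t=O_{t+1}=\pi_2(\mathrm{all})$.
Assign two compatible candidates with $u\ge0$, including all those with $u>0$.
\end{description}

\noindent
{\bf Stage 2 (move).}
Let $q_1$ and $q_2$ be distinct active packets with the largest and second largest values of $e$.
Put $e_i=e(q_i)$ and $u_i=u(q_i)$, with $e_i=u_i=0$ if $q_i$ does not exist.
Let $w$ be the sum of $u$ over the ordinary candidates of the first assignment other than $q_1$.
\begin{description}
\item[\boldmath Case A ($|u_1|+\frac32w+\frac14\Delta\ge4e_2$):]
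Keep the first assignment. Set $L=O_{t+1}$ and $\varepsilon=e_2$. Use no link.
\item[Case B (otherwise):]
Name the packets $q_1,q_2$ as $p,q$ so that $d(p)\le d(q)$.
Replace the first assignment by $p$ and a companion of $p$ other than $q$, choosing the exceptional candidate if there is one.
If there is no such companion, assign $p$ to $t+1$ and $f$ as the reserve.
Set $L=O(q)$ and $\varepsilon=e_2+\frac{34}{33}(w-u_2^+)$.
Use the link $(p,q,z)$ with $z=\min\{O(p),O(q),k(q)\}$.
\end{description}
Set $\beta_t=O_t+\varepsilon$ and $\beta_{t+1}=O_{t+1}+\varepsilon$.
Let $U$ consist of the live packets $p'\in S$ with $b(p')\ge O(p')$ that are not assigned as the reserve.
Execute the move.\\[-2mm]
\rule{\textwidth}{0.1mm}

\smallskip
Lemmas~\ref{lem:prices} and~\ref{lem:block} show that the required choices exist.

\subsection{Overview of the Analysis}

We first describe the idea informally.
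By \eqref{eq:rank}, a new packet raises the value of the best schedule for the buffer by $v(p)-y(p)$.
We take credit for a fraction $\mu$ of this increase at once.
The bid is the rest of $v(p)$.
It has to be paid for, either by every time in the window of $p$ or by the transmission of $p$.
When $R<\phi$ and the bid is close to the current price, both ways of paying fall short, by about $e(p)$.

Each time leaves a surplus of $\delta$ times its price, so a block can absorb one such loss.
Lookahead is needed to treat the two times together.
If there are two such packets, $BL$ transmits the one with the earlier deadline, lowers the bid of the other, and postpones part of the payment.
The ghost records the postponed part.
If later prices stay high, the payment is never needed.
If they fall, the host is transmitted at a low price and can afford it.

Formally, we bound $OPT$ by building a vertex cover at each level.
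A {\em certificate} at an even time $t$ gives, for each level $\theta$, a set $C_\theta$ of times and a set $W_\theta$ of packets.
We require $C_\theta\cap[t,\infty)=[t,E_\theta]$, where $E_\theta\ge t-1$ is nonincreasing in $\theta$.
A packet is {\em settled} at $\theta$ if it is in $W_\theta$ or its window is contained in $C_\theta$.
It is {\em current} at $\theta$ if all times of its window before $t$ are in $C_\theta$.
Let $\Gamma_\theta$ be the set of ghosts of the hosts $q$ with $\theta\in G(q)$.
A certificate must also satisfy the following.
\begin{itemize}
\item[(C1)] A packet of value at least $\theta$ that has left the buffer is settled at $\theta$ or belongs to $\Gamma_\theta$. The packets of $\Gamma_\theta$ are current at $\theta$.
\item[(C2)] A dead packet $p\in B$ is settled at every $\theta\le b(p)$.
\item[(C3)] A live packet $p\in B$ is current at $\theta$ whenever $\theta\le b(p)$ or $d(p)\le E_\theta$.
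\end{itemize}
Let $Y_\theta=\{p\in B_\theta\cup\Gamma_\theta:d(p)\le E_\theta\}$.
The {\em potential} of the certificate is
\[
\Phi_t=\int_0^\infty\bigl(|C_\theta|+|W_\theta|-\rk_t(Y_\theta)\bigr)\,d\theta
+\sum_{p\in B}(v(p)-b(p))-\mu\val_t(B).
\]
In our certificates, the sets change at only finitely many levels and are empty at large levels.

At time $0$ we take all sets empty, so $\Phi_0=0$.
Let $T$ be an even time after the last deadline.
At time $T$ the buffer is empty and there are no ghosts, so every packet is settled at every level up to its value.
Hence $OPT$ transmits at most $|C_\theta|+|W_\theta|$ packets of value at least $\theta$.
Integration gives $V_{OPT}(\sigma)\le\Phi_T$.

Let $V_t$ be the value transmitted by $BL$ in the block $\{t,t+1\}$.
Lemma~\ref{lem:block} shows that the certificates can be chosen so that
\[
\Phi_{t+2}-\Phi_t\le R\,V_t .
\]
Summing over the blocks yields our main result.

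\begin{THM}\label{thm:main}
The deterministic algorithm $BL$ uses one step of lookahead, and its competitive ratio for arbitrary deadlines and values is at most $21/13<\phi$.
\end{THM}

\begin{COR}\label{cor:band}
For every even bandwidth $m$, there is a deterministic algorithm without lookahead whose competitive ratio is at most $21/13$.
\end{COR}
\begin{proof}
Replace each time $j$ by the times $mj,\ldots,mj+m-1$, and each window $[r,d]$ by $[mr,md+m-1]$.
This gives an equivalent instance of bandwidth one.
All its release times are even, so $BL$ needs no information about future packets.
\end{proof}

\subsection{Analysis}

We maintain two invariants at the start of each block.
In them, $y$ stands for the base in $B$ at $t$.
\begin{itemize}
\item[(I1)] Every live packet satisfies $b\le v-\mu(v-y)$.
\item[(I2)] Every host satisfies $G\subseteq(0,b]$, $|G|\le v-b$ and $(1+R)b+|G|\le(R-\mu)v+(1+\mu)y$. The deadline of its ghost is at most its own.
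\end{itemize}

\begin{LMA}\label{lem:inv}
If {\rm(I1)} and {\rm(I2)} hold at time $t$, then every live packet of $A$ satisfies
\begin{equation}\label{eq:worth}
(R-\mu)v+(1+\mu)y-b-|G|\ \ge\ Rk-c\ \ge\ Ry .
\end{equation}
After a legal move, {\rm(I1)} and {\rm(I2)} hold at time $t+2$.
\end{LMA}
\begin{proof}
Bases do not decrease from $t$ to $t+2$, and the new packets come last in the order.
So both invariants hold throughout $A$ with the bases $y(p)$.

If $b\le y$, then $k=y$ and $c=0$.
Since $b+|G|\le v$, the left side of \eqref{eq:worth} is at least $\delta v+(1+\mu)y\ge Ry$.
Now let $b>y$.
For a host, $k=b$ and $c=0$, and \eqref{eq:worth} follows from (I2).
For any other live packet, (I1) says that $v\ge(5b-3y)/2$, so
\begin{equation}\label{eq:cap}
(R-\mu)v+(1+\mu)y\ge\frac{33b+y}{13}=(1+R)k .
\end{equation}
Together with $b=k+c$ and $k=y+33c$, this gives \eqref{eq:worth}.

By (L2), Step~1 changes no host.
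Let $b'$ be the bid that Step~3 gives to $q$.
We have $h\le b'$ by (L3), so $G\subseteq(y(q),b']$.
By (I1),
\[
|G|\le b'-y(q)\le(1-\mu)(v(q)-y(q))\le\mu(v(q)-y(q))\le v(q)-b'.
\]
Also $(1+R)b'+|G|\le(1+R)k(q)$, so \eqref{eq:cap} gives (I2) for $q$.
Step~4 preserves both invariants, because $(1+\mu)/(1+R)\ge\mu$.
\end{proof}

The next lemma bounds the cost of any legal move.
Let $Z=\val_t(B)-\val_{t+2}(B)$.
For an assigned packet $p$, define
\[
P(p)=\begin{cases}
Ry(p)&\text{if $p\notin S$,}\\
Ry(p)-(y(p)-L)^+&\text{if $p\in S\setminus U$,}\\
Rk(p)-c(p)-(y(p)-L)^+-(L-\min\{b(p),\beta(p)\})^+&\text{if $p\in U$.}
\end{cases}
\]
Let $M$ be the sum of $(b-\beta)^+$ over the live packets outside $U$, leaving out the packet $q$ of a link.
Let
\[
\Lambda=\eta\,(z-y^*)-b(q)+\min\{k(q),L\}
\]
if there is a link $(p,q,z)$, and $\Lambda=0$ otherwise.

\begin{LMA}\label{lem:acc}
Suppose that {\rm(I1)} and {\rm(I2)} hold and a certificate is given at time $t$.
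After a legal move, there is a certificate at time $t+2$ with
\[
R\,V_t-(\Phi_{t+2}-\Phi_t)\ \ge\ \sum_{p\ \mathrm{assigned}}P(p)-\mu Z-\beta_t-\beta_{t+1}-M+\Lambda .
\]
\end{LMA}
\begin{proof}
We modify the certificate in parts (a)--(e) below.
The {\em cost} of an operation at level $\theta$ is the increase of $|C_\theta|+|W_\theta|-\rk(Y_\theta)$.
To {\em retire} a packet at $\theta$ means to make it settled and to exclude it from $Y_\theta$ from then on.
If its deadline exceeds $E_\theta$, it is not in $Y_\theta$, and we add it to $W_\theta$.
If its deadline is at most $E_\theta$ and it is current or settled, then it is already settled, and we delete it from $Y_\theta$.
Either way the cost is at most $1$.

We also make two kinds of {\em extra} additions to $W_\theta$, when they are needed.
A packet of $S$ that is dead after Step~2 is added at the levels in $(b',v]$, where $b'$ is its bid after Step~1.
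A packet of $U$ is added at the levels in $(\min\{b,\beta\},L]$.
The extra additions, and the retirement of ghosts of packets of $S$, are counted separately at the end.

\smallskip
{\em (a) High levels.}
Retire the ghosts of the packets of $U$ at all their levels.
At each $\theta>L$, retire the packets of $S_\theta$, and those ghosts of packets of $S$ that are still in $\Gamma_\theta$.
This is possible by (C1)--(C3) and the extra additions; note that a new packet is current at every level.
The packets of $S_\theta$ cost at most $|S_\theta|$.

\smallskip
{\em (b) Advancing the time.}
Add to $C_\theta$ each time $\tau$ of the block with $\beta_\tau\ge\theta$, and replace $\rk_t$ by $\rk_{t+2}$.
We claim that the cost is at most the number of such times.
Those with $\tau\le E_\theta$ are already in $C_\theta$, so it suffices to show that
\begin{equation}\label{eq:drop}
\rk_t(Y_\theta)-\rk_{t+2}(Y_\theta)\le|\{\tau\in\{t,t+1\}:\beta_\tau\ge\theta,\ \tau\le E_\theta\}| .
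\end{equation}
This is clear if $\beta_t,\beta_{t+1}\ge\theta$.
Otherwise, let $\tau_0$ be the first time of the block with $\beta_{\tau_0}<\theta$.
The packets of $Y_\theta\cap B$ with $y<\theta$ are independent at $t+2$.
Hence the left side of \eqref{eq:drop} is at most $\rk_t(Y')$, where $Y'$ is the rest of $Y_\theta$.
A packet $p\in Y'\cap B$ has $\theta\le\beta(p)$, by (L1) and part (a).
A ghost in $Y'$ has a host $q\in B\setminus U$ with $\theta\le b(q)\le\beta(q)$, by (L2).
The window of every packet of $B$ contains $t$.
So all members of $Y'$ have deadlines before $\tau_0$, as well as at most $E_\theta$, and \eqref{eq:drop} follows.
Integrated over all levels, part (b) costs at most $\beta_t+\beta_{t+1}$.

From now on, ``current'' refers to time $t+2$, and $E_\theta$ is replaced by $\max\{E_\theta,t+1\}$.
The remaining ghosts are still current, by (L2) and (I2).
A live packet outside $U$ is current at all levels up to its bid after Step~1.
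A packet of $U$ is current at all levels up to $\min\{b,\beta\}$.

\smallskip
{\em (c) Covering future times.}
Admit to $Y_\theta$ the new packets of $A_\theta$ that have deadline at most $E_\theta$ and have not been retired.
This has no positive cost.
For each $\theta\le L$ with $E^*_\theta>E_\theta$, raise $E_\theta$ to $E^*_\theta$, and extend $C_\theta$ and $Y_\theta$ accordingly.
No packet of $A_\theta$ has been retired at such a level, and $A_\theta$ fills $[t+2,E^*_\theta]$.
So the rank grows by at least as much as $|C_\theta|$, and the cost is again at most $0$.
The function $E_\theta$ remains nonincreasing.

Suppose that $p$ dies in Step~2, and let $\theta$ be at most its bid.
Then $\theta<L$ and $d(p)\le E^*_\theta\le E_\theta$.
As $p$ is current at $\theta$, it is settled, and (C2) holds.
Its ghost, if it is in $\Gamma_\theta$, is settled for the same reason.
Deleting this ghost from $Y_\theta$ is free, since $Y_\theta\cap A$ fills $[t+2,E^*_\theta]$ and therefore spans it.

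Suppose instead that $p\notin U$ stays live.
If $d(p)$ is at most the original $E_\theta$, then $p$ was settled at $\theta$ with its whole window in $C_\theta$.
If $\theta\le L$ and $d(p)\le E^*_\theta$, then $\theta$ is at most the bid of $p$, by Step~2.
In both cases $p$ is current.
Thus (C3) holds for $p$ at all levels $\theta\le L$, and at every level if $d(p)\ge t+2$.

\smallskip
{\em (d) Low levels.}
Let $n_\theta=|\{p\in S:y(p)<\theta\le v(p)\}|$ and $D_\theta=\rk_{t+2}(A_\theta)-\rk_{t+2}(A_\theta\setminus S)$.
By \eqref{eq:rank}, $D_\theta=n_\theta-x_\theta$.

At each $\theta\le L$, retire the packets of $S_\theta$.
This is possible by parts (b) and (c) and the extra additions.
The total cost is at most $D_\theta$.
Indeed, each packet with deadline after $E_\theta\ge E^*_\theta$ costs at most $1$, and it contributes $1$ to $D_\theta$ because it lies in every basis of $A_\theta$.
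The rest of $D_\theta$ is the loss of rank in $Y_\theta\cap A$.
By submodularity, the loss of rank in $Y_\theta$ is no larger.

We make one exception.
If there is a link $(p,q,z)$ and $\theta$ is in the set $G$ of Step~3, we keep $p$ as a ghost instead of retiring it.
It is current, since $\theta\le z\le\min\{b(p),\beta(p)\}$.
The packet $p$ is counted in $n_\theta$, so the same argument applied to $S\setminus\{p\}$ bounds the cost by $n_\theta-1$.

After this, retire all remaining ghosts of packets of $S$.

\smallskip
{\em (e) Step 4.}
A packet outside $S$ with deadline at most $t+1$ is settled at all levels up to its present bid $b'$, and its ghost is settled at its levels.
Neither contributes to $\rk_{t+2}$.
We add the packet to $W_\theta$ for $\theta\in(b',v]$.
The disappearance of its term $v-b'$ from the potential pays for this.

Lowering a bid by $a$ raises the potential by $a$.
For a host, we also retire the ghost at the levels deleted from $G$, which costs at most another $a$.
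So each unit by which a base falls costs at most $2(1+\mu)/(1+R)=1+\mu-\eta$ for a host, and at most $\mu<1+\mu-\eta$ for any other packet.
By (L2) and (L3), no host is counted in $x_\theta$ for $\theta>L$.
We now have a certificate at time $t+2$.

\smallskip
{\em Adding up.}
By \eqref{eq:rank}, the initial terms $v-b$ of the new packets and the change in $-\mu\val$ add up to $\mu Z+\mu\int D_\theta\,d\theta$.
At each level, add $\mu D_\theta$, the cost of retiring $S_\theta$, and the cost of the falling bases.
The result is at most
\[
\begin{cases}
|S_\theta|+\mu n_\theta&\text{if }\theta>L,\\
(1+\mu)n_\theta-1&\text{if $\theta$ is in the set $G$ of Step 3},\\
(1+\mu)n_\theta-\eta x_\theta&\text{otherwise.}
\end{cases}
\]
Without the subtracted terms, the integral of this bound is
\[
\sum_{p\in S}\bigl((1+\mu)(v(p)-y(p))+(y(p)-L)^+\bigr).
\]
If there is a link, the subtracted terms save at least $|G|+\eta(h-y^*-|G|)$.
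Steps~1 and~3 lower the bid of $q$ by $b(q)-\min\{k(q),L\}+|G|/(1+R)$ in total.
Since $h=z-|G|/(1+R)$, the net saving is at least
\[
\Lambda+\Bigl(1-\eta-\frac{1+\eta}{1+R}\Bigr)|G|\ \ge\ \Lambda .
\]
Lowering the other bids in Step~1 costs $M$.

It remains to count the extra additions and the ghosts of the packets of $S$.
When $p\in S$ leaves, its term $v-b'$ disappears from the potential, where $b'$ is its bid after Step~1.
Let $p\in S\setminus U$.
If $p$ is dead after Step~2, this term pays for its extra additions, and a ghost that it had was deleted for free.
If $p$ is live, the term pays for its ghost, by (I2).
So $Rv(p)$ minus all costs of $p$ is at least
\[
Rv-(1+\mu)(v-y)-(y-L)^+\ge P(p).
\]
For $p\in U$, the same difference is at least
\[
Rv-(1+\mu)(v-y)+(v-b)-|G(p)|-(y-L)^+-(L-\min\{b,\beta\})^+,
\]
which is at least $P(p)$ by \eqref{eq:worth}.
An assigned due packet has no cost and satisfies $Rv=Ry=P(p)$.
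\end{proof}

The rest of the analysis concerns only the numbers computed in one block.

\begin{LMA}\label{lem:prices}
The prices of Stage~1 have the following properties.
\begin{itemize}
\item[\rm(i)] The first assignment exists and contains every candidate with $u>0$. Its members are compatible and, apart from a reserve, have $u\ge0$. Every due packet has value at most $O_t$.
\item[\rm(ii)] There is at most one exceptional candidate. If there is one, then Case~3 applies, and it is a companion of every other candidate.
\item[\rm(iii)] Let $p\ne q$ be active packets with $y(q)<O(q)$. Then $p$ has a companion other than $q$, except possibly when Case~2 applies and $p$ is late.
\item[\rm(iv)] In Case~2, if at most one early candidate has $u\ge0$, then $Ry_1=RO_t-\Delta$.
\item[\rm(v)] Let $\xi$ be $y-O$ for the exceptional candidate, or $0$ if there is none. Then
\[
Z\le O_t+O_{t+1}-(1+2/R)\Delta+\xi .
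\]
\end{itemize}
\end{LMA}
\begin{proof}
We first show that $Z\le y_1+y_2$.
At most one due packet counts towards $\rk_t(B_\theta)$.
By \eqref{eq:rank}, $\rk_t(B_\theta)-\rk_{t+2}(B_\theta)$ is therefore at most the number of early candidates with $y\ge\theta$.
It is also at most $2$, and integration gives the claim.
Note also that an active packet has $y<b\le v$, so its deadline is at least $t+2$.

In Case~1, the due candidate has $y=k=O_t$.
Every other candidate has $O(p)=O_{t+1}$ and a base of at most $O_{t+1}$.
The largest of their keys is at least $O_{t+1}$, and the others are at most $O_{t+1}$.
The due candidate is a companion of each of them, and $\Delta=0$.
All the statements follow.

In Case~2, we have $y_1\le\pi_1(\mathrm{early})<O_{t+1}$.
Hence $y_1<O_t<O_{t+1}$ and $R(O_t-y_1)\ge\Delta$.
Early candidates have $O(p)=O_t$ and late ones have $O(p)=O_{t+1}$, so (i) and (ii) follow from the definition of $\pi_1$.
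Either two late candidates have keys at least $O_{t+1}$, or one has base $O_{t+1}$.
In both cases such a candidate differs from $q$, which proves (iii).
Under the hypothesis of (iv), $\pi_1(\mathrm{early})<O_t$, so $(1+R)O_t=O_{t+1}+Ry_1$, as required.
Finally, $Z\le2y_1\le2O_t-2\Delta/R$, which is (v).

In Case~3, write $O$ for the common price.
Any two disjoint sets $X,X'$ of candidates satisfy $\min\{\pi_1(X),\pi_1(X')\}\le O$.
Indeed, if this minimum is $x>0$, then each set contains two keys or one base that are at least $x$, so their union contains three such keys or two such bases.
Since Cases~1 and~2 fail, we get $\pi_1(\text{due})\le O$ and $\pi_1(\mathrm{late})\le O$.

Two candidates are now compatible unless both are late.
At most two keys exceed $O$, and at most one of them is late.
At most one base exceeds $O$, and its packet is neither due nor late.
This gives (ii) and (v).

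Let $K$ be the set of candidates with $u\ge0$; for (iii), delete $q$ from $K$.
There are three keys or two bases that are at least $O$, and $y(q)<O$.
So $|K|\ge2$.
If all members of $K$ were late, then $\pi_1(\mathrm{early})\ge\pi_1(\mathrm{late})\ge O$.
This would give two early keys or one early base that are at least $O$, and thus an early member of $K$.
So $K$ contains an early candidate.
Consequently every candidate has a companion in $K$, which proves (i) and (iii).
\end{proof}

We can now prove the inequality used for Theorem~\ref{thm:main}.

\begin{LMA}\label{lem:block}
Suppose that {\rm(I1)} and {\rm(I2)} hold and a certificate is given at time $t$.
Then the move of $BL$ is well defined and legal, and there is a certificate at time $t+2$ with $\Phi_{t+2}-\Phi_t\le R\,V_t$.
\end{LMA}
\begin{proof}
Let $\lambda=R-\frac1{33}$, so that $\frac32<\lambda<R$.
An active packet has $c=(k-y)/33=e+u/33$.
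Therefore it satisfies
\begin{equation}\label{eq:active}
Rk-c=RO-e+\lambda u\qquad\text{and}\qquad 0<b-O=e+\tfrac{34}{33}u .
\end{equation}
A live candidate that is neither active nor exceptional has $b\le O$, or is a host with $b\le k$.
So every live candidate that is not exceptional satisfies
\begin{equation}\label{eq:depth}
b-O\le e+\tfrac{34}{33}u^+ .
\end{equation}

\smallskip
{\em The move in Case B is well defined.}
In Case~B we have
\begin{equation}\label{eq:B}
|u_1|+\tfrac32w+\tfrac14\Delta<4e_2 .
\end{equation}
Hence $e_2>0$, both $q_1$ and $q_2$ exist, and $\Delta<16e_2$.
By \eqref{eq:active}, $u_2\ge-e_2$.
By Lemma~\ref{lem:prices}(i), $w-u_2^+$ is the sum of $u^+$ over the candidates other than $q_1$, $q_2$ and the exceptional one.
Both $p$ and $q$ satisfy $y\le O-33e_2$, and $|O(p)-O(q)|\le\Delta$.
Thus
\begin{equation}\label{eq:z}
z-y^*\ge33e_2-\Delta-(-u(q))^+>13e_2>0 .
\end{equation}
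By Lemma~\ref{lem:prices}(iii), the reserve is needed only in Case~2, when $p$ is late and no early candidate other than $q$ has $u\ge0$.
Then $O_t-y_1=\Delta/R<33e_2$ by Lemma~\ref{lem:prices}(iv), so $f\ne q$.

\smallskip
{\em Legality.}
Every packet that is not exceptional has $y\le O\le\beta$.
An exceptional one is assigned and has $L=O\le\beta$.
This gives (L1).

Consider a live candidate outside $U$.
If it is exceptional, then $b<O$ by the definition of $U$.
If it is not exceptional and Case~A applies, then $u\le0$.
This is because a candidate with $u>0$ and $y\le O$ is assigned, is neither due nor the reserve, and has $b\ge k>O$, so it belongs to $U$.
Now \eqref{eq:depth} and the choice of $\varepsilon$ show that every live candidate outside $U$ has $b\le\beta$, except possibly $q_1$ in Case~A and $q$ in Case~B.
Due packets that are not candidates have $b\le v\le O_t$.
Neither $q_1$ nor $q$ is a host, so the first part of (L2) holds.
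A host outside $S$ with deadline at least $t+2$ has both times of the block in its window.
So it has $y\le\min\{O_t,O_{t+1}\}\le L$, which is the second part.
Condition (L3) follows from \eqref{eq:z} and the fact that $p$ and $q$ are active.

We have also shown that $M=0$ in Case~B, and that only $q_1$ can contribute to $M$ in Case~A.

\smallskip
{\em A bound for both cases.}
An assigned candidate outside $U$, other than the reserve, has $k=y$ and $c=0$.
So for every assigned candidate other than the reserve, $P$ equals $Rk-c$ minus a {\em deduction}.
The deduction is $0$ outside $S$ and at most $(y-L)^++(L-O)^+$ in $S$.
The reserve has $P=Ry_1=RO_t-\Delta$ by Lemma~\ref{lem:prices}(iv), and we call $\Delta$ its deduction.

The deductions add up to at most $\Delta+\xi$.
In Cases~1 and~3, every packet of $S$ has $O=L$, so only an exceptional one contributes, and it contributes $\xi$.
In Case~2 with $L=O_{t+1}$, only the packet at time $t$ contributes, and at most $\Delta$.
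In Case~2 with $L=O_t$ and no reserve, only the packet at time $t+1$ contributes, and at most $\Delta$.
In Case~2 with $L=O_t$ and a reserve, Case~B applies and $p$ is at time $t+1$.
Then $y(p)\le O_{t+1}-33e_2<L$, so only the reserve contributes.

An exceptional candidate has $Rk-c\ge Ry=RO+R\xi$.
An ordinary one has $Rk-c\ge RO-e+\lambda u$.
This is \eqref{eq:active} if it is active; otherwise it has $u\ge0$ and $c=0$.
Define
\[
\mathit{Loss}=\sum_{\mathrm{ordinary}}(e-\lambda u)+2\varepsilon+M-\Lambda,
\]
where the sum is over the executed assignment.
We have $\mu(1+2/R)-1=\frac{12}{35}$.
Lemmas~\ref{lem:acc} and~\ref{lem:prices}(v) therefore give
\[
R\,V_t-(\Phi_{t+2}-\Phi_t)\ge\delta(O_t+O_{t+1}+\xi)+\tfrac{12}{35}\Delta-\mathit{Loss}.
\]
Since $\frac1{33}<2\delta$, we have $e_1\le O_{t+1}/33\le\delta(O_t+O_{t+1}+\Delta)$.
Also $\frac{12}{35}-\delta>\frac14$.
It thus suffices to prove that
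\begin{equation}\label{eq:goal}
\mathit{Loss}\le e_1+\tfrac14\Delta .
\end{equation}

\smallskip
{\em Case A.}
If $q_1$ is ordinary, then $u_1\ge0$, and it contributes $e_1-\lambda u_1$ to the sum and nothing to $M$.
Otherwise $u_1\le0$, and $M\le e_1+\frac{34}{33}u_1$ by \eqref{eq:active}.
Either way its contribution is at most $e_1-|u_1|$.
The other ordinary candidates contribute at most $2e_2-\lambda w$.
With $2\varepsilon=2e_2$ and $\Lambda=0$, we obtain
\[
\mathit{Loss}\le e_1+4e_2-|u_1|-\tfrac32w\le e_1+\tfrac14\Delta,
\]
by the condition of Case~A.

\smallskip
{\em Case B.}
The packet $p$ contributes at most $e(p)+R|u(p)|$ to the sum, and the other assigned candidate at most $e_2$.
Since $L=O(q)$, we have $b(q)-\min\{k(q),L\}=c(q)+u(q)^+$.
With $c(q)=e(q)+u(q)/33$ and \eqref{eq:z}, this gives
\[
-\Lambda\le e(q)+R|u(q)|+\eta\Delta-33\eta e_2 .
\]
We now use $|u_2|\le u_2^++e_2$, $R\le\frac{68}{33}\le\frac32R$ and $\eta-\frac14\le\frac14R$, and then \eqref{eq:B}:
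\begin{align*}
\mathit{Loss}-e_1-\tfrac14\Delta
&\le(4-33\eta)e_2+R(|u_1|+|u_2|)+\tfrac{68}{33}(w-u_2^+)+(\eta-\tfrac14)\Delta\\
&\le(4+R-33\eta)e_2+R\bigl(|u_1|+\tfrac32w+\tfrac14\Delta\bigr)\\
&\le(4+5R-33\eta)e_2=\Bigl(\frac{157}{13}-\frac{1056}{85}\Bigr)e_2<0 .
\end{align*}
This proves \eqref{eq:goal} and the lemma.
\end{proof}

\paragraph{Remark.}
The same accounting reproves the upper bound $\phi$ of \cite{VCJS} without lookahead.
Use blocks $\{t\}$ of a single time, so that $t+1$ takes the place of $t+2$.
Take $\mu=1/\phi$ and $R=\phi$, and never use a link, so that there are no hosts.
Then (I1) gives $(R-\mu)v+(1+\mu)y=v+\phi y\ge(1+R)b$.
So \eqref{eq:worth} holds with $c=0$, where the key is $\max\{y,b\}$ for a live packet and $y$ for a dead one.
Without hosts, the proof of Lemma~\ref{lem:acc} uses the constants only through \eqref{eq:worth} and $R\ge1+\mu$.
Transmit a packet with the largest key $k$, put it in $U$ if it is in $S$ and live with bid $k$, and set $\beta_t=L=k$.
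This move is legal, with $P=Rk$, $Z\le k$ and $M=0$.
The right side of Lemma~\ref{lem:acc} is then at least $(R-\mu-1)k=0$.

\end{document}
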